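# SHARP MOMENT THRESHOLDS FOR THE DRIFT OF INPUT PARAMETER ESTIMATES IN SIMULATION OPTIMIZATION WITH STREAMING DATA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider simulation optimization in which the input parameters are re-estimated whenever a batch of independent and identically distributed data arrives. We ask how far the estimate moves, since it determines the target of a warm-started stochastic approximation scheme. For a sample mean, adding $n\le N$ observations to $N$ causes a mean-squared drift of order $n/N^2$. We determine when this bound persists for twice continuously differentiable, possibly nonconvex, estimation criteria on a compact convex set with a nondegenerate interior optimum. For correctly specified likelihoods with nonsingular information and a square-integrable score envelope, $q$ moments of the Hessian envelope guarantee the bound for all batch sizes if and only if $q>3/2$. For general M-estimators with nondegenerate noise, $q$ moments of the gradient and Hessian envelopes guarantee it if and only if $q\ge5/2$. In particular, the classical conditions for asymptotic normality of maximum likelihood do not imply the bound.

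## 1 INTRODUCTION

Simulation optimization (SO) relies on input models fitted to real-world data. When the data arrive as a stream, each batch changes the fitted model and hence the problem to be solved. It is natural to start each new problem from the solution of the previous one. The quality of such a warm start depends on how far the estimate has moved.

Song and Shanbhag (2019) propose a stochastic approximation (SA) scheme of this kind. Their analysis uses the statement, their Lemma 2, that the maximum likelihood estimator (MLE) moves by $O(n/N^2)$ in mean square when $n$ observations are added to $N$. They state it under the regularity conditions that give root-$N$ consistency and prove it for sample means. They also remark that it extends to least squares and the generalized method of moments.

Streaming input data are also studied by Wu and Zhou (2019), who work with sample-mean estimators, and by He et al. (2024) and Liu et al. (2024). General analyses of SA with a moving optimum, such as Cutler et al. (2023), take a mean-squared drift bound as an assumption. To our knowledge, it has not been asked which estimators and which streams actually satisfy the bound $O(n/N^2)$.

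Similar questions arise in the literature on algorithmic stability. Bousquet and Elisseeff (2002) and Louart (2026) control the effect of one observation under strong convexity, and Gonen and Shalev-Shwartz (2017) do so under a strict saddle condition. Without such structure, Caponnetto and Rakhlin (2006) show that large jumps of an empirical minimizer over a Donsker class become improbable. Rubinstein and Simma (2012) quantify switching between tied hypotheses in a finite class. These results do not identify the moments needed for a mean-squared bound when the derivatives of the criterion are unbounded.

We show that the drift has two parts. One is the familiar linear term. The other comes from rare samples in which an *old* outlier has created two competing minima, between which an ordinary new batch can choose. We find the exact worst-case order of this second part for every $n\le N$ in two classes of smooth models, defined in Section 3.1.

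| Class | Finite envelope moments | Second part of the drift | $O(n/N^2)$ for all streams iff |
|---|---|---|---|
| Correctly specified MLE, nonsingular information | gradient: $2$; Hessian: $q>1$ | $\sqrt n\,N^{-q-1/2}\log N$ | $q>3/2$ |
| M-estimator with nondegenerate noise | both: $q\ge2$ | $N^{1-q}\min\{1,n/\sqrt N\}$ | $q\ge5/2$ |

For each fixed model, the second part is of smaller order than the displayed expression. Over the class, the ratio can tend to zero arbitrarily slowly along a subsequence. The usual argument combines a Taylor expansion with the probability that it fails, and requires $q\ge3$ when $n=1$. Our improvement rests on showing that a jump remains unlikely even after conditioning on the outlier.

Section 2 formulates the problem. Section 3 proves the upper bounds, Section 4 shows that they are sharp, and Section 5 concludes.

## 2 PROBLEM STATEMENT

Let $Z,Z_1,Z_2,\ldots$ be i.i.d. observations. Given a loss $\ell$ and a parameter set $\Theta\subset\mathbb R^d$, define

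$$L_N(\theta)\triangleq\sum_{i=1}^N\ell(\theta,Z_i),\qquad R(\theta)\triangleq\mathbb E[\ell(\theta,Z)].$$

Let $\theta^*$ minimize $R$, and let $\hat\theta_N$ be any measurable global minimizer of $L_N$ over $\Theta$. Subtracting $\ell(\theta^*,z)$ from the loss changes no minimizer, so we assume $\ell(\theta^*,z)=0$.

The data arrive in batches of deterministic sizes $n_k\ge1$. With $N_k=n_1+\cdots+n_k$, the estimate at epoch $k$ is $\theta_k=\hat\theta_{N_k}$. Our question is when

$$\mathbb E\|\theta_{k+1}-\theta_k\|^2=O(n_{k+1}/N_k^2).\tag{1}$$

We study two quantities:

$$D(N,n)\triangleq\mathbb E\|\hat\theta_{N+n}-\hat\theta_N\|^2,\qquad V(N,n)\triangleq\mathbb E\big\|\hat\theta_{N+n}-\mathbb E[\hat\theta_{N+n}\mid Z_1,\ldots,Z_N]\big\|^2.$$

Clearly $V\le D$.

To relate these to SO, let $x_k^*$ minimize the expected simulation output $f(x,\theta_k)$ over a compact convex set $X$. Suppose $f$ is $\mu$-strongly convex in $x$ and $\nabla_xf$ is $L_\theta$-Lipschitz in $\theta$. Adding the two first-order optimality conditions gives

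$$\|x_{k+1}^*-x_k^*\|\le(L_\theta/\mu)\|\theta_{k+1}-\theta_k\|.\tag{2}$$

Thus $D$ bounds the movement of the target of SA.

Conversely, if $f(x,\theta)=\frac12\|x-\theta\|^2$ and $X=\Theta$, then $x_k^*=\theta_k$. In that case, every starting point chosen before batch $k+1$ arrives has mean-squared distance at least $V(N_k,n_{k+1})$ from $x_{k+1}^*$, whatever simulation effort was spent on it.

## 3 ASSUMPTIONS AND ANALYSIS

We define the two classes of models in Section 3.1 and bound their drift in Section 3.2.

### 3.1 Assumptions

**Assumption 1** (Regularity of the loss) The set $\Theta$ is compact and convex, and $\ell(\cdot,z)$ is twice continuously differentiable on it. For some $q>1$, the envelopes

$$K(z)\triangleq\sup_{\theta\in\Theta}\|\nabla\ell(\theta,z)\|,\qquad H(z)\triangleq\sup_{\theta\in\Theta}\|\nabla^2\ell(\theta,z)\|$$

satisfy $\mathbb E[K^2]<\infty$ and $\mathbb E[H^q]<\infty$. The minimizer $\theta^*$ of $R$ is unique and interior, and $A\triangleq\nabla^2R(\theta^*)$ is positive definite.

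Write $\Sigma\triangleq\mathrm{Cov}(\nabla\ell(\theta^*,Z))$, $\sigma^2\triangleq\mathrm{tr}(A^{-1}\Sigma A^{-1})$, and $\bar\ell\triangleq\ell-R$. We consider two classes of models satisfying Assumption 1.

(I) *Correctly specified likelihoods.* A model belongs to $\mathcal L_q$, where $q>1$, if $Z$ has density $p_{\theta^*}$ from a family $\{p_\theta\}$, the loss is $\ell(\theta,z)=\log(p_{\theta^*}(z)/p_\theta(z))$, and $\Sigma$ is nonsingular.

(II) *General M-estimators.* A model belongs to $\mathcal M_q$, where $q\ge2$, if $\mathbb E[K^q]<\infty$ and there is a $\kappa>0$ such that

$$\mathbb E|\bar\ell(\theta,Z)-\bar\ell(\theta',Z)|\ge\kappa\|\theta-\theta'\|\tag{3}$$

for all $\theta,\theta'\in\Theta$.

Condition (3) is what we mean by nondegenerate noise. For example, it holds for the least-squares loss $\|Z-g(\theta)\|^2$ when $\mathrm{Cov}(Z)$ is nonsingular and $\|g(\theta)-g(\theta')\|\ge c\|\theta-\theta'\|$.

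### 3.2 Analysis

Throughout this subsection, $c$ and $C$ denote positive constants that may depend on the model but not on the sample sizes. We set $q_0\triangleq\min\{q,2\}$.

Let $\lambda$ be the smallest eigenvalue of $A$. By dominated convergence, there is an open ball $U\subset\Theta$ centered at $\theta^*$ for which

$$w(z)\triangleq\sup_{\theta\in U}\|\nabla^2\ell(\theta,z)-\nabla^2\ell(\theta^*,z)\|$$

has mean at most $\lambda/4$. Define the event

$$G_m\triangleq\{\nabla^2L_m\succeq(\lambda m/2)I\text{ on }U,\ \text{ and }L_m>0\text{ on }\Theta\setminus U\}.$$

On $G_m$, the estimate $\hat\theta_m$ lies in $U$ and solves $\nabla L_m=0$. The first lemma uses the truncation method of Fuk and Nagaev (1971) to show that $G_m$ rarely fails without an outlier.

**Lemma 1** Under Assumption 1, there is a $\tau>0$ such that, for $N\le m\le2N$,

$$\mathbb P\Big(G_m^c,\ \max_{i\le m}(K+H)(Z_i)\le\tau N\Big)\le CN^{-3}.$$

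*Proof.* There are finitely many functions and an $\eta>0$ such that $G_m$ occurs whenever all their sample means lie within $\eta$ of their expectations. For the Hessian condition, take $w$ and the entries of $\nabla^2\ell(\theta^*,\cdot)$. For positivity, take $K$ and the losses at the points of a sufficiently fine net of the compact set $\Theta\setminus U$, on which $R$ is bounded away from zero. Each such function $g$ satisfies $|g|\le C_1(K+H)$.

Put $\tilde g=g\mathbf 1\{K+H\le\tau N\}$. For large $N$, we have $|\mathbb E\tilde g-\mathbb Eg|\le\eta/2$. The variables $\tilde g(Z_i)-\mathbb E\tilde g$ are bounded by $y=2C_1\tau N$, and their sum has variance at most

$$v=2NC_1^2(\tau N)^{2-q_0}\,\mathbb E(K+H)^{q_0}.$$

Bennett's inequality gives

$$\mathbb P\Big(\Big|\sum_{i\le m}(\tilde g(Z_i)-\mathbb E\tilde g)\Big|\ge x\Big)\le2\Big(\frac{ev}{xy}\Big)^{x/y}.$$

For $x=\eta N/2$, the right-hand side is $O(N^{-(q_0-1)\eta/(4C_1\tau)})$. Taking $\tau$ small and summing over $g$ proves the claim. ∎

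Write $\Theta_r\triangleq\{\theta\in\Theta:\|\theta-\theta^*\|\le r\}$. Under a correctly specified likelihood, even an outlier is very unlikely to carry the estimate far. This follows from the classical Hellinger argument (see Ibragimov and Has'minskii 1981), which we give under our assumptions.

**Lemma 2** For a model in $\mathcal L_q$, there is a constant $C_0$ such that $r=C_0\sqrt{(\log N)/N}$ has the following properties for all large $N$.

(i) $\mathbb P(\hat\theta_m\notin\Theta_r)\le CN^{-3}$ for $N\le m\le2N$.

(ii) Inequality (3) holds on $\Theta_r$, with $\kappa$ independent of $N$.

*Proof.* (i). Since $\mathbb E[e^{-\ell(\theta,Z)}]\le1$,

$$1-\mathbb E[e^{-\ell(\theta,Z)/2}]\ge\tfrac12\mathbb E\big(1-e^{-\ell(\theta,Z)/2}\big)^2\ge c\|\theta-\theta^*\|^2.$$

To verify the second inequality, divide the middle expression by $\|\theta-\theta^*\|^2$ and apply Fatou's lemma along a convergent sequence of parameters. If the sequence approaches $\theta^*$ in a unit direction $u$, the lower limit is at least $u^T\Sigma u/8>0$. If it approaches $\theta\ne\theta^*$, the lower limit is positive because $R(\theta)>0$. Compactness gives $c>0$.

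Markov's inequality now yields $\mathbb P(L_m(\theta)\le1)\le e^{1/2-cNr^2}$ for each $\theta\notin\Theta_r$. Choose an $N^{-4}$-net inside $\Theta\setminus\Theta_r$ with at most $CN^{4d}$ points.

Outside an event of probability $O(N^{-3})$, we have $\sum_{i\le m}K(Z_i)\le N^4$. In that case, $\hat\theta_m\notin\Theta_r$ forces $L_m\le1$ at some net point, because $L_m(\hat\theta_m)\le0$. A union bound proves (i) when $C_0$ is large.

(ii). For $\theta,\theta'\in\Theta_r$,

$$\big|\bar\ell(\theta,z)-\bar\ell(\theta',z)-\nabla\ell(\theta^*,z)^T(\theta-\theta')\big|\le r\,(H(z)+\mathbb EH)\|\theta-\theta'\|.$$

Moreover, $\min_{\|u\|=1}\mathbb E|u^T\nabla\ell(\theta^*,Z)|>0$ because $\Sigma$ is nonsingular. Since $r\to0$, (ii) follows. ∎

The next lemma is the key step. For a continuous function $F$ on $\Theta_r$ and $t\ge0$, define

$$\rho(F,t)\triangleq\max\Big\{\|\theta'-\theta\|:\ \theta\in\arg\min_{\Theta_r}F,\ \ \theta'\in\Theta_r,\ \ F(\theta')-F(\theta)\le t\|\theta'-\theta\|\Big\}.$$

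Adding a $t$-Lipschitz function to $F$ moves its minimizer by at most $\rho(F,t)$. We bound this quantity when $F$ contains an arbitrary extra term, which will be the loss of the outlier.

**Lemma 3** Suppose Assumption 1 holds and (3) holds on $\Theta_r$. For every $m\ge1$, every $t\ge0$, and every nonrandom continuous function $b$,

$$\mathbb E[\rho(L_m+b,t)]\le C(1+t)\,r/\sqrt m,$$

where $C$ depends only on $d$, $\kappa$, and $\mathbb E[K^2]$.

The statement is analogous to the perturbed-leader bound of Suggala and Netrapalli (2020), with sampling noise in place of their artificial perturbation. The exchangeability step in the proof is the one that links stability to generalization (Bousquet and Elisseeff 2002).

*Proof.* The class $\{\ell(\theta,\cdot):\theta\in\Theta_r\}$ is $K$-Lipschitz in $\theta$ and has envelope $rK$. The bracketing maximal inequality (van der Vaart 1998, Example 19.7 and Corollary 19.35) therefore gives, for every $s\ge1$,

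$$\mathbb E\sup_{\Theta_r}|L_s-sR|\le Cr\sqrt s.\tag{4}$$

Let $F=L_m+b$, and let $(\theta,\theta')$ be a measurable choice of a pair attaining $\rho=\rho(F,t)$. Take $j$ further observations and set

$$T(\cdot)=\sum_{i=m+1}^{m+j}\bar\ell(\cdot,Z_i),\qquad\Phi=F(\theta)+T(\theta)-\min_{\Theta_r}(F+T).$$

We bound $\mathbb E\Phi$ from both sides.

We have $\Phi\ge0$, and comparison with $\theta'$ gives $\Phi\ge T(\theta)-T(\theta')-t\rho$. Hence $\Phi\ge(T(\theta)-T(\theta'))^+-t\rho$. For centered i.i.d. variables $Y_i$, the Marcinkiewicz–Zygmund and Cauchy–Schwarz inequalities give

$$\mathbb E\Big(\sum_{i\le j}Y_i\Big)^+=\tfrac12\mathbb E\Big|\sum_{i\le j}Y_i\Big|\ge c_0\,\mathbb E\Big(\sum_{i\le j}Y_i^2\Big)^{1/2}\ge c_0\sqrt j\,\mathbb E|Y_1|,$$

with an absolute constant $c_0>0$. Applying this conditionally on the first $m$ observations and using (3), we obtain

$$\mathbb E\Phi\ge(c_0\kappa\sqrt j-t)\,\mathbb E\rho.\tag{5}$$

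Next, let $\vartheta$ be the lexicographically smallest minimizer of $F+T$ on $\Theta_r$. Since $F(\theta)\le F(\vartheta)$ and $\mathbb E[T(\theta)]=0$, we have $\mathbb E\Phi\le-\mathbb E[T(\vartheta)]$. The function $F+T=L_{m+j}+b-jR$ is symmetric in all $m+j$ observations, and so is $\vartheta$. By exchangeability and (4),

$$\mathbb E\Phi\le-\frac j{m+j}\,\mathbb E\big[L_{m+j}(\vartheta)-(m+j)R(\vartheta)\big]\le\frac{Cjr}{\sqrt m}.\tag{6}$$

Take the smallest $j$ with $c_0\kappa\sqrt j\ge1+2t$. Then $j\le C(1+t)^2$, and the claim follows from (5) and (6). ∎

We are now ready to prove the main upper bound.

**Proposition 1** Suppose the model belongs to $\mathcal L_q$ or to $\mathcal M_q$, and define, respectively,

$$\omega(N,n)=\frac{\sqrt n\,\log N}{N^{q+1/2}}\qquad\text{or}\qquad\omega(N,n)=N^{1-q}\min\Big\{1,\frac n{\sqrt N}\Big\}.\tag{7}$$

Then $N\,\mathbb E\|\hat\theta_N-\theta^*\|^2\to\sigma^2$. Moreover, as $N\to\infty$, uniformly over $1\le n\le N$,

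$$D(N,n)=(\sigma^2+o(1))\frac n{N(N+n)}+o(\omega(N,n)).\tag{8}$$

*Proof.* It suffices to consider an arbitrary sequence $n=n(N)\le N$. Put $\Delta=\hat\theta_{N+n}-\hat\theta_N$, $S=L_{N+n}-L_N$, and $G=G_N\cap G_{N+n}$. We decompose the drift as

$$D(N,n)=\underbrace{\mathbb E[\|\Delta\|^2\mathbf 1_G]}_{\text{Term a}}+\underbrace{\mathbb E[\|\Delta\|^2\mathbf 1_{G^c}]}_{\text{Term b}}.$$

Let $B_i=\{(K+H)(Z_i)>\tau N\}$ and $\pi=\mathbb P(B_1)$. The moment assumptions give $\pi=o(N^{-q_0})$ in $\mathcal L_q$ and $\pi=o(N^{-q})$ in $\mathcal M_q$. Thus $\mathbb P(G)\to1$ by Lemma 1.

*Term a.* Define

$$\xi=N^{-1/2}\nabla L_N(\theta^*),\qquad\zeta=n^{-1/2}\nabla S(\theta^*).$$

These vectors are independent and centered, with covariance $\Sigma$. As normalized i.i.d. sums with finite variance, they are uniformly square-integrable. We write $o_2(1)$ for a term tending to zero in $L^2$. A uniformly square-integrable vector multiplied by a bounded matrix that tends to zero in probability is $o_2(1)$.

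On $G_N$, Taylor's formula gives $\sqrt N(\hat\theta_N-\theta^*)=-A_1^{-1}\xi$. Here $A_1\succeq(\lambda/2)I$ is the average of $\nabla^2L_N/N$ along the segment from $\theta^*$ to $\hat\theta_N$. In particular, $\hat\theta_N\to\theta^*$ in probability. Since $\mathbb EH<\infty$, the uniform law of large numbers gives $A_1\to A$ in probability. As $\nabla^2R$ is bounded and continuous,

$$\sqrt N(\hat\theta_N-\theta^*)\mathbf 1_{G_N}=-A^{-1}\xi+o_2(1),\qquad\sqrt N\,\nabla R(\hat\theta_N)\mathbf 1_{G_N}=-\xi+o_2(1).\tag{9}$$

Let $h(\theta)=\mathbb E\|\nabla\ell(\theta,Z)-\nabla\ell(\theta^*,Z)\|^2$. This function is bounded and continuous, and it vanishes at $\theta^*$. Conditioning on the first $N$ observations shows that

$$n^{-1}\mathbb E\|\nabla S(\hat\theta_N)-\nabla S(\theta^*)-n\nabla R(\hat\theta_N)\|^2\le\mathbb E[h(\hat\theta_N)]\to0.$$

Together with (9), this gives

$$n^{-1/2}\nabla S(\hat\theta_N)\mathbf 1_{G_N}=\zeta-\sqrt{n/N}\,\xi+o_2(1).$$

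On $G$, we have $\nabla L_{N+n}(\hat\theta_N)=\nabla S(\hat\theta_N)$ and $\nabla L_{N+n}(\hat\theta_{N+n})=0$. Hence $(N+n)\Delta=-A_2^{-1}\nabla S(\hat\theta_N)$, where $A_2\succeq(\lambda/2)I$ is again an averaged Hessian tending to $A$ in probability. Consequently,

$$\frac{N+n}{\sqrt n}\,\Delta\mathbf 1_G=-A^{-1}\big(\zeta-\sqrt{n/N}\,\xi\big)+o_2(1).\tag{10}$$

The leading vector has second moment $\sigma^2(1+n/N)$, so Term a equals the first term of (8).

*Term b.* In $\mathcal L_q$, take $r$ from Lemma 2. In $\mathcal M_q$, take $r=\operatorname{diam}\Theta$. In both cases (3) holds on $\Theta_r$. Let $E$ be the event that both estimates lie in $\Theta_r$. By Lemmas 1 and 2,

$$\text{Term b}\le CN^{-3}+\sum_{i=1}^{N+n}\mathbb E[\|\Delta\|^2\mathbf 1_{B_i\cap E}].\tag{11}$$

Each summand is at most $4r^2\pi$. We improve this bound for $i\le N$.

The function $S$ is Lipschitz on $\Theta_r$ with constant

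$$t=\|\nabla S(\theta^*)\|+r\sum_{l=N+1}^{N+n}H(Z_l),\qquad\mathbb Et\le C(\sqrt n+nr).$$

On $E$,

$$L_N(\hat\theta_{N+n})-L_N(\hat\theta_N)\le S(\hat\theta_N)-S(\hat\theta_{N+n})\le t\|\Delta\|,$$

so $\|\Delta\|\le\rho(L_N,t)$ and $\|\Delta\|^2\le2r\rho(L_N,t)$.

Condition on $Z_i$ and on the new batch. This fixes $t$ and $\mathbf 1_{B_i}$, while the other $N-1$ old observations remain i.i.d. Lemma 3 with $m=N-1$ and $b=\ell(\cdot,Z_i)$ gives

$$\mathbb E[\|\Delta\|^2\mathbf 1_{B_i\cap E}]\le C\pi r^2(\sqrt n+nr)/\sqrt N.$$

Substituting into (11), we obtain

$$\text{Term b}\le CN^{-3}+4n\pi r^2+CN\pi r^2\min\Big\{1,\frac{\sqrt n+nr}{\sqrt N}\Big\}.\tag{12}$$

*Case i.* In $\mathcal L_q$, we have $r^2=C_0^2(\log N)/N$ and $q_0>1$. Both $n\pi r^2$ and $\sqrt N\,n\pi r^3$ are then $o(n/N^2)$. The remaining contribution to (12) is

$$C\sqrt{nN}\,\pi r^2=o\big(\sqrt n\,N^{-q_0-1/2}\log N\big).$$

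This is $o(\omega)$ if $q\le2$, and $o(n/N^2)$ if $q>2$.

*Case ii.* In $\mathcal M_q$, the radius $r$ is constant. The first two terms of (12) are $o(n/N^2)$, and the third is $o(\omega)$.

This proves (8). Finally, the argument leading to (11) gives

$$\mathbb E[\|\hat\theta_N-\theta^*\|^2\mathbf 1_{G_N^c}]\le CN^{-3}+N\pi r^2=o(1/N)$$

in both cases. Together with (9), this proves the first assertion. ∎

## 4 WORST-CASE PERFORMANCE

In this section, we show that the remainder in (8) cannot be improved, even with one parameter. We then identify the streams for which (1) holds.

**Proposition 2** Let $\mathcal N$ be an infinite set of positive integers, and let $\epsilon_N\to0$.

(i) For each $q>1$, there is a model in $\mathcal L_q$ such that, for infinitely many $N\in\mathcal N$ and all $1\le n\le N$,

$$D(N,n)\ge V(N,n)\ge\epsilon_N\sqrt n\,N^{-q-1/2}\log N.$$

(ii) For each $q\ge2$, there is a least-squares model in $\mathcal M_q$ such that, for infinitely many $N\in\mathcal N$ and all $1\le n\le N$,

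$$D(N,n)\ge\epsilon_NN^{1-q}\min\{1,n/\sqrt N\},\qquad V(N,1)\ge\epsilon_NN^{1/2-q}.$$

*Proof.* Let $\alpha_j=2^{-j-2}$ for $j\ge1$, so that $\sum_j\alpha_j=1/4$. Let $m_1<m_2<\cdots$ be large elements of $\mathcal N$. We prove each bound at $N=m_j$ with $c\alpha_j$ in place of $\epsilon_N$, where $c>0$ depends only on $q$. It then suffices to choose $m_j$ so that $\epsilon_{m_j}\le c\alpha_j$. Write $p_*$ for the probability that a standard normal variable exceeds one.

(i). Let $\Theta=[-1,1]$ and $\theta^*=0$. The function $\psi(u)=u^2/(1+u^2)$ is even and increasing in $|u|$, with $|\psi'|\le1$ and $|\psi''|\le2$. Set

$$a_j=\tfrac{q-1}2\log m_j,\qquad\delta_j^2=\frac{a_j}{8m_j},\qquad g_j(\theta)=a_j\psi(\theta/\delta_j).$$

An observation is $Z=(W,J)$, where $W$ is normal with mean $\theta$ and variance one. Independently, $J$ has probabilities

$$P_\theta(j)=\alpha_jm_j^{-q}e^{g_j(\theta)}\quad(j\ge1),\qquad P_\theta(0)=1-\sum_{j\ge1}P_\theta(j).$$

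We first check that the model lies in $\mathcal L_q$. We have

$$P_\theta(j)\le\alpha_jm_j^{-(q+1)/2},\qquad|g_j'|^2\le8m_ja_j,\qquad|g_j''|\le16m_j.$$

If $m_1$ is large, then $\delta_j\le1$, and $P_\theta(j)$ and its first two derivatives are at most $\alpha_j$ in absolute value. Thus $P_\theta(0)\ge3/4$, and $\log P_\theta(0)$ is an even $C^2$ function whose second derivative is at most one in absolute value. It follows that

$$\mathbb E[K^2]\le C+C\sum_j\alpha_jm_j^{1-q}a_j<\infty,\qquad\mathbb E[H^q]\le C+C\sum_j\alpha_j<\infty.$$

The parameter is identified by $W$. Evenness and $\sum_{j\ge0}P''_\theta(j)=0$ give $A=\Sigma=1$.

Now fix $N=m_j$, and suppose that $J_i=j$ for some $i\le N$. This event has probability at least $\frac12\alpha_jN^{1-q}$. For $N\le m\le2N$, the log-likelihood of the first $m$ observations is $T_m\theta$ plus an even function, where $T_m=\sum_{i\le m}W_i$.

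Compare any $\theta$ satisfying $|\theta|\le\delta_j/2$ with $\theta'=\delta_j\operatorname{sign}(T_m)$. In passing from $\theta$ to $\theta'$:

- the observation with $J_i=j$ gains at least $a_j(\psi(1)-\psi(1/2))=3a_j/10$;
- the linear term and all other terms $g_{J_l}$ do not decrease;
- the terms $-\theta^2/2$ and $\log P_\theta(0)$ lose at most $m\delta_j^2\le a_j/4$ in total.

Hence $\theta$ is not a maximizer. By evenness, a nonzero maximizer has the sign of $T_m$. Therefore, almost surely on this event,

$$\hat\theta_m\operatorname{sign}(T_m)>\delta_j/2.\tag{13}$$

The event $|T_N|\le\sqrt n$ is independent of the $J_i$ and has probability at least $c\sqrt{n/N}$. When both events occur, each sign of $T_{N+n}$ has conditional probability at least $p_*$ given the first $N$ observations. By (13), the conditional variance of $\hat\theta_{N+n}$ is then at least $p_*^2\delta_j^2$. Thus

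$$V(N,n)\ge c\,\alpha_jN^{1-q}\sqrt{\frac nN}\,\frac{\log N}N,$$

as required.

(ii). Let $\Theta=[-2,2]$ and, up to a term free of $\theta$,

$$\ell(\theta,z)=(z-\theta)^2+(1-\theta^2)^2.$$

This is the least-squares fit of the curve $(\theta,\theta^2)$ to the response $(z,1)$. Let $Z=1+W+Y$, where $W$ is standard normal. Independently, $Y$ takes each of the values $\pm m_j$ with probability $\alpha_jm_j^{-q}$, and is zero otherwise.

Then $\theta^*=1$, $A=10$, and $\mathbb E[Y^2]\le\mathbb E|Y|^q=1/2$. The envelope $H$ is bounded, and $K(z)\le2|z|+C$. Moreover, $\bar\ell(\theta,Z)-\bar\ell(\theta',Z)=-2(Z-1)(\theta-\theta')$, so (3) holds. Hence the model lies in $\mathcal M_q$.

Put $Q_m=\sum_{i\le m}Z_i$. The estimate minimizes $\theta^4-\theta^2-2\theta Q_m/m$. Since $\theta^4-\theta^2$ is even and decreases on $[0,2^{-1/2}]$,

$$\hat\theta_m\operatorname{sign}(Q_m)\ge2^{-1/2}\quad\text{whenever }Q_m\ne0.\tag{14}$$

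Fix $N=m_j$. With probability at least $\frac12\alpha_jN^{1-q}$, exactly one of $Y_1,\ldots,Y_N$ has absolute value $N$, and its value is $-N$. On this event, $Q_N=\sum_{i\le N}W_i+Y'$, where $Y'$ is the sum of the other $Y_i$.

Conditionally, $Y'$ is centered with variance at most $N$, so $|Y'|\le2\sqrt N$ with probability at least $3/4$. Put $s=\min\{n,\sqrt N\}$. The normal density of $\sum_{i\le N}W_i$ then gives

$$\mathbb P(-s<Q_N<0)\ge c\,\alpha_jN^{1-q}\,s/\sqrt N.\tag{15}$$

By symmetry of $Z-1$, the sum of the new batch is at least $n$ with probability $1/2$. When this occurs together with the event in (15), we have $Q_N<0<Q_{N+n}$. By (14), the estimate moves by at least $\sqrt2$. This proves the bound on $D$.

For $n=1$, the events $Z_{N+1}\ge1$ and $Z_{N+1}\le0$ each have probability at least $p_*/2$. On the event in (15), they give opposite signs to $Q_{N+1}$. The bound on $V(N,1)$ follows from (14). ∎

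**Remark 1** In part (i), the density is positive and twice continuously differentiable in $\theta$, and its first two derivatives have integrable envelopes. The log-density and its Hessian have envelopes with finite mean, and the information is one. The model thus satisfies the conditions of Newey and McFadden (1994, Theorem 3.3) for asymptotic normality of the MLE. By Proposition 1, it is also root-$N$ consistent in mean square. Nevertheless, it violates (1) when $q\le3/2$, $n_k=1$, and $\epsilon_N$ decays slowly. Lemma 2 of Song and Shanbhag (2019) therefore needs more than these classical conditions. The example concerns their drift bound and does not contradict their rate for the suboptimality gap.

**Corollary 1** Fix a deterministic stream $\{n_k\}$.

(i) For $q>1$, the bound (1) holds for every model in $\mathcal L_q$ if and only if

$$\liminf_{k\to\infty}\frac{n_{k+1}}{N_k^{3-2q}\log^2N_k}>0.$$

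(ii) For $q\ge2$, it holds for every model in $\mathcal M_q$ if and only if

$$q\ge5/2\qquad\text{or}\qquad\liminf_{k\to\infty}\frac{n_{k+1}}{N_k^{3-q}}>0.$$

The same conditions characterize when $\mathbb E\|x^*_{k+1}-x^*_k\|^2=O(n_{k+1}/N_k^2)$ holds for all models in the class and all objectives satisfying the hypotheses of (2).

*Proof.* Let $u_k=\omega(N_k,n_{k+1})N_k^2/n_{k+1}$. By (7), each displayed condition says exactly that $\{u_k\}$ is bounded.

Suppose it is bounded. Then (8) gives (1) at epochs with $n_{k+1}\le N_k$. At the other epochs, (1) follows from $\mathbb E\|\hat\theta_N-\theta^*\|^2=O(1/N)$.

Suppose instead that $u_k\to\infty$ along a subsequence. By (7), eventually $n_{k+1}\le N_k$ along it. Apply Proposition 2 with $\mathcal N$ consisting of these $N_k$ and with $\epsilon_{N_k}=u_k^{-1/2}$. The resulting model violates (1).

The last assertion follows from (2) and the quadratic objective in Section 2. ∎

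In particular, (1) holds for all streams exactly when $q>3/2$ in $\mathcal L_q$, and exactly when $q\ge5/2$ in $\mathcal M_q$. The experiment of Song and Shanbhag (2019) uses $n_k=k$ for $k\ge2$. For that stream, the conditions become $q>5/4$ and $q\ge5/2$. Batching at this rate lowers the moment requirement for a correctly specified likelihood, but leaves it unchanged for least squares.

**Remark 2** The thresholds $3/2$ and $5/2$ also govern the jackknife. Suppose ties are broken without regard to the order of the data. Let $\hat\theta_{(i)}$ be the estimate from $m$ observations with the $i$th deleted, and let $\bar\theta$ be the average of these estimates. Two of them are conditionally i.i.d. given their $m-2$ common observations. Hence, as in Efron and Stein (1981), the jackknife variance estimator satisfies

$$\widehat v_m\triangleq\frac{m-1}m\sum_{i=1}^m\|\hat\theta_{(i)}-\bar\theta\|^2,\qquad\mathbb E[\widehat v_m]=\frac{(m-1)^2}m\,V(m-2,1).$$

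If $q>3/2$ in $\mathcal L_q$, or $q\ge5/2$ in $\mathcal M_q$, then (10) and (12) give $N(\hat\theta_{N+1}-\hat\theta_N)=-A^{-1}\zeta+o_2(1)$. Since $\zeta$ is centered and independent of the first $N$ observations, $m\,\mathbb E[\widehat v_m]\to\sigma^2$. For every other admissible $q$, Proposition 2 gives a model with $\limsup_m m\,\mathbb E[\widehat v_m]=\infty$, although the true mean-squared error is asymptotic to $\sigma^2/m$.

## 5 CONCLUSIONS

We have determined how far a smooth M-estimate, and with it the target of warm-started SA, can move when new input data arrive. Within the two classes considered, the drift bound familiar from sample means holds for every stream exactly when $q>3/2$ for correctly specified likelihoods, and exactly when $q\ge5/2$ for general M-estimators. When these conditions fail, we have identified the worst-case drift and the batch sizes that restore the bound.

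The gap between the thresholds reflects how far an outlier can separate two competing minima. Under a correctly specified likelihood, the separation is at most of order $\sqrt{(\log N)/N}$, apart from events of negligible probability. In general, it can be of order one.

Our upper bounds are for fixed dimension and do not cover a merely integrable Hessian envelope. That endpoint, and the dependence on dimension, remain open.
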